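# A Direct Proof of the Moreau–Yosida Regularization Theorem for Operators of Type (D)

Claude

*Autonomous unpublished manuscript*

**Abstract** Marques Alves and Svaiter proved that, in any real Banach space, the Moreau–Yosida regularization of a maximal monotone operator of type (D) is maximal monotone of type (D), everywhere defined, and bounded on bounded sets. We give a short proof of this theorem and of the accompanying results on convex representations. Maximality, type (D) and full domain all come from one approximate variational inequality. The tools are Fenchel duality, used once, and the theorems of Banach–Alaoglu and Goldstine. No maximality criterion, sum theorem or characterization of type (D) is invoked.

**Keywords** Maximal monotone operator · Type (D) · Moreau–Yosida regularization · Variational inequality · Non-reflexive Banach spaces

**Mathematics Subject Classifications** 47H05 · 49J52 · 47N10

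## 1 Introduction

Throughout, $X$ is a real Banach space with closed unit ball $B$, regarded as a subspace of its bidual $X^{**}$. Products of spaces carry the maximum norm, and we write

$$\pi(x^{**},x^*)=\langle x^{**},x^*\rangle=x^{**}(x^*),\qquad (x^{**},x^*)\in X^{**}\times X^*.$$

Operators $T:X\rightrightarrows X^*$ are identified with their graphs. Thus $T$ is *monotone* when $\pi(a-b)\ge0$ for all $a,b\in T$, and *maximal monotone* when, in addition, it has no proper monotone extension.

The Moreau–Yosida regularization of a maximal monotone operator on a Hilbert space is $T_\lambda=(T^{-1}+\lambda I)^{-1}$, where $\lambda>0$. Brezis, Crandall and Pazy [3] carried it over to reflexive spaces with strictly convex norm and dual norm. Marques Alves and Svaiter defined it in every Banach space for maximal monotone operators of Gossez type (D). Their main theorem [11, Theorem 4.6] says that $T_\lambda$ is then maximal monotone of type (D), has domain $X$, and is bounded on bounded sets. It is applied to variational sums in [4].

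The proof in [11] regularizes a convex representation of $T$ and computes the conjugate of the result. It then invokes the maximality criterion of [8] and the characterization of type (D) by conjugates obtained in [9, 10]. A second duality argument gives the domain. Maximality and type (D) also follow from the parallel sum theorem of Boţ and László [1, Theorem 3.1], or from Simons' sum theorem with range constraints [14, 15]. These routes need a duality formula for partial inf-convolutions, and they too reach type (D) through the characterization in [10].

The purpose of this note is to prove the theorem without any of these results. We show that the variational inequality for $T_\lambda$ can be solved approximately on every nonempty bounded convex set $C\subset X$ (Lemma 4.3), and then make three choices of $C$:

- A point gives the full domain.
- A small ball allows approximate points of $T_\lambda$ to be corrected to exact ones.
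- A bounded piece of a weak-$*$ neighborhood, enlarged by a small ball, gives the nets required by the definition of type (D). The same argument gives maximality.

The closest precedent we know for Lemma 4.3 is Simons' "fuzzy" criterion for quasidensity [14], which concerns weakly compact convex sets and is deduced from a sum theorem. It is essential here to allow all bounded convex sets, because their weak-$*$ closures reach the points of $X^{**}\setminus X$. Applying Fenchel duality to a perturbed Fitzpatrick function is a known device; see [8, 12, 16]. Other borrowed arguments are credited where they appear.

## 2 Basic Tools and Notation

The conjugate of a function $f$ on a Banach space $Z$ is $f^*(w)=\sup_{z\in Z}\{\langle z,w\rangle-f(z)\}$, $w\in Z^*$. The dual of $X\times X^*$ is identified with $X^*\times X^{**}$. We use Fenchel duality in the following form.

**Theorem 2.1** ([2, Chapter I]) *If $h:Z\to\mathbb R\cup\{\infty\}$ is convex and not identically $\infty$, and $g:Z\to\mathbb R$ is convex and continuous, then*

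$$\inf_Z\,(h+g)=\max_{w\in Z^*}\{-h^*(w)-g^*(-w)\}.$$

The duality mappings $J$ and $J_{X^*}$ are the subdifferentials of $\frac12\|\cdot\|^2$ on $X$ and on $X^*$. For $\lambda>0$, $u^{**}\in X^{**}$ and $x^*\in X^*$,

$$\frac1{2\lambda}\|u^{**}\|^2+\frac\lambda2\|x^*\|^2\ge\langle u^{**},x^*\rangle,\quad\text{with equality iff }u^{**}\in\lambda J_{X^*}(x^*). \tag{1}$$

Let $T$ be maximal monotone. A *convex representation* of $T$ is a lower semicontinuous convex function $h:X\times X^*\to\mathbb R\cup\{\infty\}$ with $h\ge\pi$ everywhere and $h=\pi$ on $T$. These functions form the family $\mathcal F_T$. We define the *Fitzpatrick function* of $T$ on all of $X^{**}\times X^*$:

$$\varphi_T(x^{**},x^*)=\sup_{(t,t^*)\in T}\{\langle x^{**},t^*\rangle+\langle t,x^*\rangle-\langle t,t^*\rangle\}. \tag{2}$$

It is convex, and lower semicontinuous for the product of the two weak-$*$ topologies. The next result is needed only to treat arbitrary representations in Corollary 4.7.

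**Theorem 2.2** (Fitzpatrick [6]) *If $T$ is maximal monotone, the restriction of $\varphi_T$ to $X\times X^*$ is the least element of $\mathcal F_T$, and $T=\{h=\pi\}$ for every $h\in\mathcal F_T$.*

## 3 Operators of Type (D)

Gossez's *monotone closure* [7] of $T$ is

$$\widetilde T=\{p\in X^{**}\times X^*\mid \pi(p-a)\ge0\ \text{ for all }a\in T\}.$$

A maximal monotone $T$ is of *type (D)* when each $p\in\widetilde T$ is the weak-$*\times$norm limit of some bounded net in $T$. We use this hypothesis only through the following elementary observation, due to Simons [13].

**Lemma 3.1** *Let $T$ be maximal monotone of type (D). Then $\varphi_T\ge\pi$ on $X^{**}\times X^*$, with equality exactly on $\widetilde T$. Moreover, $h^*(w^*,w^{**})\ge\langle w^{**},w^*\rangle$ for all $h\in\mathcal F_T$ and $(w^*,w^{**})\in X^*\times X^{**}$.*

*Proof* By Eq. 2, $\varphi_T(p)-\pi(p)=-\inf_{a\in T}\pi(p-a)$. If $p\notin\widetilde T$, the infimum is negative. If $p\in\widetilde T$, it is zero, because $\pi(p-a_i)\to0$ along a bounded net $a_i\in T$ converging to $p$ as above. Finally, $h=\pi$ on $T$ gives $h^*(w^*,w^{**})\ge\varphi_T(w^{**},w^*)$. □

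## 4 The Regularization Theorem in General Banach Spaces

From now on, $T:X\rightrightarrows X^*$ is maximal monotone of type (D) and $\lambda>0$.

**Definition 4.1** ([11]) The *Moreau–Yosida regularization* $T_\lambda$ consists of the pairs $(x,x^*)\in X\times X^*$ for which some $z^{**}\in X^{**}$ satisfies

$$x^*\in\widetilde T(z^{**}),\qquad x-z^{**}\in\lambda J_{X^*}(x^*). \tag{3}$$

In [11] the second inclusion is written $0\in\lambda x^*+\widetilde J(z^{**}-x)$. The two forms agree by Gossez's identity $\widetilde J=(J_{X^*})^{-1}$. Our proofs use only Eq. 3, and they yield that identity as well (Remark 4.6).

To measure the failure of Eq. 3, put

$$E(x,x^*,z^{**})=\varphi_T(z^{**},x^*)+\frac1{2\lambda}\|x-z^{**}\|^2+\frac\lambda2\|x^*\|^2-\langle x,x^*\rangle,$$

$$\gamma(x,x^*)=\inf_{z^{**}\in X^{**}}E(x,x^*,z^{**}).$$

Write $\langle x,x^*\rangle=\langle z^{**},x^*\rangle+\langle x-z^{**},x^*\rangle$. Lemma 3.1 and Eq. 1 then show that $E\ge0$, with equality exactly when Eq. 3 holds. In particular $\gamma\ge0$, and $\gamma=0$ on $T_\lambda$.

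Item 1 below is a standard midpoint inequality (see, e.g., the proof of [15, Theorem 4.4]). Item 2 is the boundedness estimate of [11] with an error term.

**Lemma 4.2**

1. *$\pi(a-b)\ge-2\gamma(a)-2\gamma(b)$ for all $a,b\in X\times X^*$.*
2. *Let $(t,t^*)\in T$. For any $(x,x^*,z^{**})$, with $d=\|x-t\|$ and $r=\|x-z^{**}\|$,*
$$(r-\lambda\|t^*\|)^2+(\lambda\|x^*\|-d)^2\le(d+\lambda\|t^*\|)^2+2\lambda E(x,x^*,z^{**}). \tag{4}$$
3. *If $x_n\to x$ in norm and $\gamma(x_n,x_n^*)\to0$, then $(x_n^*)$ has a weak-$*$ cluster point in $T_\lambda(x)$. In particular, $T_\lambda$ is norm closed.*

*Proof* The function $\gamma+\pi$ is convex, being a partial infimum of a convex function. Since $\pi$ is a quadratic form,

$$0\le\gamma\Big(\frac{a+b}2\Big)\le\frac12\gamma(a)+\frac12\gamma(b)+\frac14\pi(a-b),$$

which is item 1. Keeping only the term $(t,t^*)$ in Eq. 2 gives

$$\begin{aligned}E(x,x^*,z^{**})&\ge\langle x-t,t^*-x^*\rangle-\langle x-z^{**},t^*\rangle+\frac{r^2}{2\lambda}+\frac\lambda2\|x^*\|^2\\&\ge-d\|t^*\|-d\|x^*\|-r\|t^*\|+\frac{r^2}{2\lambda}+\frac\lambda2\|x^*\|^2.\end{aligned}$$

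Multiplying by $2\lambda$ and completing squares gives Eq. 4.

For item 3, choose $z_n^{**}$ with $E(x_n,x_n^*,z_n^{**})\to0$. By Eq. 4 the sequence $(x_n^*,z_n^{**})$ is bounded. By the Banach–Alaoglu theorem, a subnet converges to some $(x^*,z^{**})$ in the weak-$*$ topologies. Along it $\langle x_n,x_n^*\rangle\to\langle x,x^*\rangle$, and the other terms of $E$ are weak-$*$ lower semicontinuous. Hence $E(x,x^*,z^{**})\le0$, so $x^*\in T_\lambda(x)$. □

Fix $h\in\mathcal F_T$ and, as in [11], define

$$h_\lambda(x,x^*)=\inf_{z\in X}\Big\{h(z,x^*)+\frac1{2\lambda}\|x-z\|^2\Big\}+\frac\lambda2\|x^*\|^2. \tag{5}$$

Since $h\ge\varphi_T$ on $X\times X^*$, we have

$$0\le\gamma\le h_\lambda-\pi. \tag{6}$$

For the main theorem it suffices to take $h=\varphi_T|_{X\times X^*}$. This function belongs to $\mathcal F_T$ by Lemma 3.1, so Theorem 2.2 is not needed there.

The next lemma is the approximate variational inequality on which the proof rests.

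**Lemma 4.3** *Let $C\subset X$ be nonempty, bounded and convex, let $x^*\in X^*$, and let $\varepsilon>0$. There is $b=(y,y^*)\in C\times X^*$ such that*

$$h_\lambda(b)-\pi(b)<\varepsilon,\qquad \sup_{c\in C}\langle y-c,y^*-x^*\rangle<\varepsilon.$$

*Proof* The function

$$f(z)=\inf_{y\in C}\Big\{\frac1{2\lambda}\|y-z\|^2-\langle y,x^*\rangle\Big\},\qquad z\in X,$$

is convex and bounded on bounded sets, hence continuous. Its conjugate is also finite and continuous, since

$$\begin{aligned}f^*(-y^*)&=\sup_{c\in C,\ z\in X}\Big\{\langle c,x^*-y^*\rangle+\langle c-z,y^*\rangle-\frac1{2\lambda}\|c-z\|^2\Big\}\\&=\sup_{c\in C}\langle c,x^*-y^*\rangle+\frac\lambda2\|y^*\|^2.\end{aligned}$$

Put $g(z,y^*)=f(z)+f^*(-y^*)$. By the definition of $f^{**}$ and Lemma 3.1, for all $(w^*,w^{**})$,

$$g^*(-w^*,-w^{**})=f^*(-w^*)+f^{**}(w^{**})\ge-\langle w^{**},w^*\rangle\ge-h^*(w^*,w^{**}).$$

Theorem 2.1 therefore gives $\inf(h+g)\le0$. So there are $z\in X$, $y^*\in X^*$ and $y\in C$ with

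$$h(z,y^*)+\frac1{2\lambda}\|y-z\|^2+\frac\lambda2\|y^*\|^2-\langle y,x^*\rangle+\sup_{c\in C}\langle c,x^*-y^*\rangle<\varepsilon.$$

By Eq. 5, this implies

$$\big[h_\lambda(y,y^*)-\langle y,y^*\rangle\big]+\sup_{c\in C}\langle y-c,y^*-x^*\rangle<\varepsilon.$$

Both summands are nonnegative, the first by Eq. 6 and the second because $y\in C$. □

Enlarging a set by a ball turns the second inequality of the lemma into a norm estimate. Indeed, if $\delta>0$ and $x^{**}$ lies in the weak-$*$ closure in $X^{**}$ of a set $K\subset X$, then

$$\begin{aligned}\sup_{c\in K+\delta B}\langle y-c,y^*-x^*\rangle&=\sup_{c\in K}\langle y-c,y^*-x^*\rangle+\delta\|y^*-x^*\|\\&\ge\langle y-x^{**},y^*-x^*\rangle+\delta\|y^*-x^*\|.\end{aligned} \tag{7}$$

We first use this with $K$ a single point. The iteration in item 2 below is that of [8, Theorem 3.4]; see also [15, 17].

**Lemma 4.4** *Let $a\in X\times X^*$ and $\delta>0$ satisfy $\gamma(a)<\delta^2$.*

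1. *There is $b\in X\times X^*$ with $\|b-a\|\le3\delta$ and $h_\lambda(b)-\pi(b)<\delta^2/4$.*
2. *There is $\bar a\in T_\lambda$ with $\|\bar a-a\|\le6\delta$.*

*Proof* Write $a=(x,x^*)$, and take $b=(y,y^*)$ from Lemma 4.3 with $C=x+\delta B$ and $\varepsilon=\delta^2/4$. Then $\|y-x\|\le\delta$ and $\gamma(b)\le h_\lambda(b)-\pi(b)<\delta^2/4$. By Eq. 7 and Lemma 4.2, item 1,

$$\delta\|y^*-x^*\|<\frac{\delta^2}4-\pi(b-a)\le\frac{\delta^2}4+2\gamma(a)+2\gamma(b)<3\delta^2.$$

This proves item 1. Repeating it from $a_0=a$ gives points $a_n$ with

$$\gamma(a_n)<(2^{-n}\delta)^2,\qquad\|a_{n+1}-a_n\|\le3\cdot2^{-n}\delta.$$

By completeness they converge to a point $\bar a$ within $6\delta$ of $a$. Lemma 4.2, item 3, gives $\bar a\in T_\lambda$. □

**Theorem 4.5** ([11, Theorem 4.6]) *Let $X$ be a real Banach space, let $T:X\rightrightarrows X^*$ be maximal monotone of type (D), and let $\lambda>0$. Then:*

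1. *$T_\lambda$ is maximal monotone of type (D);*
2. *$T_\lambda(x)\neq\emptyset$ for every $x\in X$;*
3. *$T_\lambda$ is bounded on bounded sets. More precisely,*
$$\|x^*\|\le\frac2\lambda\|x-t\|+\|t^*\|\qquad\text{for all }(x,x^*)\in T_\lambda,\ (t,t^*)\in T.$$

*Proof* Item 3 follows from Eq. 4 with $E=0$. For item 2, Lemma 4.3 with $C=\{x\}$ and Eq. 6 give $y_n^*$ with $\gamma(x,y_n^*)\to0$, so Lemma 4.2, item 3, applies.

It remains to prove item 1. The operator $T_\lambda$ is monotone by Lemma 4.2, item 1. Fix $p=(x^{**},x^*)\in\widetilde{T_\lambda}$.

*Claim.* If $K\subset X$ is bounded and convex, $x^{**}$ is in its weak-$*$ closure, and $\delta>0$, then some $(v,v^*)\in T_\lambda$ satisfies

$$\operatorname{dist}(v,K)<2\delta,\qquad\|v^*-x^*\|<\delta. \tag{8}$$

To see this, apply Lemma 4.3 with $C=K+\delta B$ and $\varepsilon=n^{-2}$. By Eqs. 6 and 7, we obtain $b_n=(y_n,y_n^*)\in C\times X^*$ with

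$$\gamma(b_n)<n^{-2},\qquad\pi(b_n-p)+\delta\|y_n^*-x^*\|<n^{-2}. \tag{9}$$

Lemma 4.4 provides $a_n\in T_\lambda$ with $\|a_n-b_n\|\le6/n$. Since $C$ is bounded, item 3 shows that $(a_n)$, and hence $(b_n)$, is bounded. Now $\pi(a_n-p)\ge0$, and $\pi$ is uniformly continuous on bounded sets, so $\liminf\pi(b_n-p)\ge0$. Then Eq. 9 forces $\|y_n^*-x^*\|\to0$. Thus $(v,v^*)=a_n$ satisfies Eq. 8 for large $n$, which proves the claim.

If $x^{**}\in X$, take $K=\{x^{**}\}$ and let $\delta\to0$. Since $T_\lambda$ is closed, $p\in T_\lambda$. Hence $T_\lambda$ is maximal monotone.

For general $x^{**}$, given a finite set $F\subset X^*$ and $0<\delta\le1$, take

$$K=\{c\in X\mid\|c\|\le\|x^{**}\|,\ \ |\langle c-x^{**},w^*\rangle|<\delta\ \text{ for all }w^*\in F\}.$$

This set is bounded and convex, and $x^{**}$ is in its weak-$*$ closure by Goldstine's theorem. The point $(v,v^*)\in T_\lambda$ given by the claim satisfies

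$$\|v\|\le\|x^{**}\|+2\delta,\qquad\|v^*-x^*\|<\delta,\qquad|\langle v-x^{**},w^*\rangle|\le\delta(1+2\|w^*\|)\quad(w^*\in F).$$

As $F$ increases and $\delta$ decreases, these points form a bounded net converging to $p$ in the weak-$*\times$norm topology. Hence $T_\lambda$ is of type (D). □

**Remark 4.6** The operator $T=\{0\}\times X^*$ satisfies $\widetilde T=T$, so it is maximal monotone of type (D). Its regularization $T_1$ is $J$, so $J$ is of type (D) by Theorem 4.5. Passing to the limit along a bounded net in $J$ gives

$$\tfrac12\|u^{**}\|^2+\tfrac12\|u^*\|^2\le\langle u^{**},u^*\rangle\qquad\text{for all }(u^{**},u^*)\in\widetilde J.$$

By Eq. 1, $\widetilde J\subset(J_{X^*})^{-1}$. The reverse inclusion holds because $(J_{X^*})^{-1}$ is monotone and contains $J$. This proves the identity quoted after Definition 4.1.

The remaining assertions of [11, Theorem 4.3] follow from the same lemmas, without a formula for $h_\lambda^*$.

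**Corollary 4.7** *Under the hypotheses of Theorem 4.5, let $h\in\mathcal F_T$. Then the lower semicontinuous closure $\operatorname{cl}h_\lambda$ and the function $k(x,x^*)=h_\lambda^*(x^*,x)$ belong to $\mathcal F_{T_\lambda}$, and $T_\lambda=\{k=\pi\}$. If $X$ is reflexive, then also $h_\lambda\in\mathcal F_{T_\lambda}$.*

*Proof* The function $h_\lambda$ is convex and majorizes the continuous function $\pi$, so the same is true of $H=\operatorname{cl}h_\lambda$. If $a\in T_\lambda$, then Lemma 4.4, item 1, applies for every $\delta>0$, and letting $\delta\to0$ gives $H(a)\le\pi(a)$. Hence $H\in\mathcal F_{T_\lambda}$.

We pass from $H$ to $k$ as in Burachik and Svaiter [5]. Closure does not change the conjugate, so $k(x,x^*)=H^*(x^*,x)$, and this function is convex and lower semicontinuous. By Theorem 2.2, $H\ge\varphi_{T_\lambda}\ge\pi$ on $X\times X^*$. Since $H=\pi$ on $T_\lambda$, we have $k\ge\varphi_{T_\lambda}\ge\pi$. For $(x,x^*)\in T_\lambda$ and any $(y,y^*)\in X\times X^*$,

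$$H(y,y^*)\ge\varphi_{T_\lambda}(y,y^*)\ge\langle y,x^*\rangle+\langle x,y^*\rangle-\langle x,x^*\rangle,$$

so $k(x,x^*)\le\langle x,x^*\rangle$. Therefore $k\in\mathcal F_{T_\lambda}$, and $T_\lambda=\{k=\pi\}$ by Theorem 2.2.

Finally, let $X$ be reflexive. Suppose that $(x_n,x_n^*)\to(x,x^*)$ in norm and $h_\lambda(x_n,x_n^*)<\alpha<\infty$ for all $n$. Choose $z_n\in X$ with

$$h(z_n,x_n^*)+\frac1{2\lambda}\|x_n-z_n\|^2+\frac\lambda2\|x_n^*\|^2<\alpha.$$

Since $h\ge\varphi_T$, Eq. 4 shows that $(z_n)$ is bounded, so a subsequence converges weakly. Weak lower semicontinuity of $h$ and of the norm gives $h_\lambda(x,x^*)\le\alpha$. Thus $h_\lambda$ is lower semicontinuous, and $h_\lambda=H\in\mathcal F_{T_\lambda}$. □

## References

1. Boţ, R.I., László, S.: On the generalized parallel sum of two maximal monotone operators of Gossez type (D) (2011). arXiv:1106.2069
2. Brezis, H.: Analyse fonctionnelle. Théorie et applications. Masson, Paris (1983)
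3. Brezis, H., Crandall, M.G., Pazy, A.: Perturbations of nonlinear maximal monotone sets in Banach space. Commun. Pure Appl. Math. **23**, 123–144 (1970)
4. Bueno, O., García, Y., Marques Alves, M.: Lower limits of type (D) monotone operators in general Banach spaces (2014). arXiv:1412.6195
5. Burachik, R.S., Svaiter, B.F.: Maximal monotone operators, convex functions and a special family of enlargements. Set-Valued Anal. **10**, 297–316 (2002)
6. Fitzpatrick, S.: Representing monotone operators by convex functions. Proc. Centre Math. Anal. Austral. Nat. Univ. **20**, 59–65 (1988)
7. Gossez, J.-P.: Opérateurs monotones non linéaires dans les espaces de Banach non réflexifs. J. Math. Anal. Appl. **34**, 371–395 (1971)
8. Marques Alves, M., Svaiter, B.F.: Brøndsted–Rockafellar property and maximality of monotone operators representable by convex functions in non-reflexive Banach spaces. J. Convex Anal. **15**, 693–706 (2008)
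9. Marques Alves, M., Svaiter, B.F.: Maximal monotone operators with a unique extension to the bidual. J. Convex Anal. **16**, 409–421 (2009)
10. Marques Alves, M., Svaiter, B.F.: On Gossez type (D) maximal monotone operators. J. Convex Anal. **17** (2010). arXiv:0903.5332
11. Marques Alves, M., Svaiter, B.F.: Moreau–Yosida regularization of maximal monotone operators of type (D). Set-Valued Var. Anal. **19**, 97–106 (2011)
12. Rocco, M., Martínez-Legaz, J.-E.: On surjectivity results for maximal monotone operators of type (D). J. Convex Anal. **18** (2011)
13. Simons, S.: The range of a monotone operator. J. Math. Anal. Appl. **199**, 176–201 (1996)
14. Simons, S.: Quasidense monotone multifunctions (2016). arXiv:1612.02500
15. Simons, S.: A stand-alone analysis of quasidensity (2019). arXiv:1907.07278
16. Simons, S., Zălinescu, C.: A new proof for Rockafellar's characterization of maximal monotone operators. Proc. Am. Math. Soc. **132**, 2969–2972 (2004)
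17. Voisei, M.D., Zălinescu, C.: Strongly-representable operators (2008). arXiv:0802.3640
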